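# Near-Optimal Mask Synthesis for Mean-Cost Repair Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mask restricts a system to traces that an attacker with a bounded budget cannot rewrite into undesirable behavior. When the attacker is a weighted Büchi transducer and the budget $\tau$ bounds its mean cost, the maximal mask need not be ω-regular, and it is undecidable whether a nonempty ω-regular mask exists. This paper shows that masks can nevertheless be synthesized almost optimally. We measure a mask by its Hausdorff dimension, the number of bits per step that it leaves to the system. Given $\varepsilon>0$, we construct in exponential time a finite-state mask for budget $\tau$ whose dimension is at most $\varepsilon$ below that of every ω-regular mask for budget $\tau+\varepsilon$. Approximating the optimal dimension in this sense takes polynomial space and is PSPACE-hard. The slack in the budget cannot be dropped in general, but each system needs it at only finitely many budgets.

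If mean cost is defined by a lower limit, finite-state masks approach the dimension of the maximal mask. For the upper limit they may fall short, and a second algorithm approximates the dimension of the maximal mask with the same slack. The main tool is a halving lemma: every word can be dealt out, almost reversibly, into two words that each carry about half of its length and half of every shortest-path cost.

## 1 Introduction

A system that satisfies its specification may stop doing so once an adversary tampers with its traces. Dave, Krishna, Murali, and Trivedi [6] model the adversary as a *repair machine*, a nondeterministic Büchi transducer that pays for each rewriting. Their *mask synthesis* problem asks for the traces that no rewriting within a given budget can make undesirable. They give ω-regular masks for the supremum and limit-superior costs, and for discounted cost at isolated thresholds. For mean cost, which models an attacker with bounded power consumption, they record only undecidability. *This paper determines how much of a system can be kept under mean cost, and constructs finite-state masks that keep nearly as much as any finite-state mask can.*

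The 3D printer of [6] illustrates what is at stake.

**Example 1.** A printer produces squares and triangles in any order. An attacker can turn a square into a triangle at cost 1, and succeeds if only finitely many squares remain. With mean budget $3/4$, the maximal mask consists of the traces in which squares have upper frequency above $3/4$. This set is not ω-regular.

A mask obtained by deleting transitions of the two-state printer has only countably many traces. A monitor that demands at least four squares in each block of five keeps $(\log 6)/5\approx0.52$ bits of choice per step. Longer blocks approach the binary entropy of $3/4$, about $0.81$ bits, which is optimal.

In this example the best attack is obvious. In general the attacker sees the whole trace, and its best early move may depend on letters arbitrarily far ahead. The cost of a long trace is then far from the sum of the costs of its parts. Trying longer and longer blocks gives lower bounds on the optimum, but no way to tell when to stop. We prove that blocks of an explicit, singly exponential length are almost as good as blocks of any length.

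**Contributions.** We study the following problems for arbitrary mean-cost repair machines, with no assumption of determinism, bounded ambiguity, or strong connectivity.

- **Mask Synthesis.** The *capacity* $C(\tau)$ is the supremum of the dimensions of ω-regular masks for budget $\tau$. It equals the dimension of the maximal mask for the lower mean (Theorem 3). We construct a finite-state mask for $\tau$ of dimension at least $C(\tau+\varepsilon)-\varepsilon$ in exponential time, and approximate the capacity with the same slack in polynomial space (Theorem 4).
- **Mask Dimension.** For the upper mean used in [6], the maximal mask can have dimension above the capacity. This dimension can also be approximated, again with slack in the budget (Theorem 5).
- **Lower Bounds.** Without slack, the capacity cannot be approximated. With slack, the problem is PSPACE-hard. Our block length $(1/\varepsilon)^{O(d)}$, where $d$ counts the states of the product of machine and property, is optimal up to the constant in the exponent (Theorem 6).

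The algorithms rest on a rescaling principle for the *number* of words with prescribed costs (Theorems 1 and 2). Complete proofs are in the Appendix.

**Related Work.** Masks originate in the robust kernels of Filiot et al. [10], who treat finite words. The closest technical work is that of Colcombet and Daviaud [4]. They use factorization forests to approximate the length-normalized cost matrices of a distance automaton. Daviaud, Guillon, and Merlet [7] deduce an exponential-space approximation of the extremal mean cost, and prove that its exact value is uncomputable. These results tell approximately whether some expensive word exists. They do not tell how many there are, and shortening one word at a time says nothing about that number. Our halving lemma is almost injective, which makes counting possible.

Michaliszyn and Otop [12] approximate the values of nondeterministic weighted automata on random words, whereas the mask of Example 1 has probability zero. Meyerovitch and Young [11] compute an extremal mean cost exactly under a primitivity assumption. Dimensions of sets defined by letter frequencies go back to Eggleston [8], and Toomey [15] proves large deviation theorems for random products of max-plus and more general operators. To our knowledge, no algorithm was known for the dimension of a threshold language of a general nondeterministic mean-payoff automaton.

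Measuring ω-languages by dimension or entropy follows Staiger [14] and Asarin et al. [3]. The halving lemma is in the spirit of necklace splitting [2], although shortest-path costs are not additive. Obtaining a convergence rate from an approximate converse to superadditivity is a familiar method in probability [1].

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda=\log(|\Sigma|+1)$. Logarithms are to base 2, and $\log0=-\infty$. Numbers in the input are written in binary.

**Kripke Structures and Repair Machines.** A Kripke structure $K$ is a finite graph with state set $S$, initial states, and state labels in $\Sigma$. Its set of traces $\mathcal T_K$ consists of the label sequences of its infinite initial paths. We view $K$ as an automaton that reads the label of the state it leaves.

A *repair machine* $T$ is a nondeterministic Büchi automaton over $\Sigma$ in which each transition also carries a finite output word and a cost in $\mathbb N$. Undesirable behavior is given by a nondeterministic Büchi automaton $B$ over the outputs. An *attack* on $u\in\Sigma^\omega$ is an accepting run of $T$ on $u$ whose output is an infinite word accepted by $B$.

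Take the product of $T$ and $B$, with one extra bit that waits alternately for each of them to enter an accepting state. This gives, in polynomial time, a weighted automaton $A$ with accepting transitions. Its accepting runs on $u$ have exactly the cost sequences of the attacks on $u$. Let $Q$ be its state set, let $d=|Q|$, and let the integer $W\ge1$ bound its costs.

**Dimension.** Words in $\Sigma^\omega$ whose longest common prefix has length $n$ are at distance $2^{-n}$. We write $\dim$ for Hausdorff dimension, with $\dim\emptyset=-\infty$. We use three standard facts [9].

- **(D1)** The dimension of a countable union is the supremum of the dimensions. Prefixing a set with a fixed word preserves its dimension.
- **(D2)** If $G\subseteq\Sigma^*$, $h>0$, and $\sum_{x\in G}2^{-h|x|}<\infty$, then the words with infinitely many prefixes in $G$ form a set of dimension at most $h$.
- **(D3)** If $\emptyset\ne Y_i\subseteq\Sigma^{m_i}$ with $m_i\ge1$, the mass distribution principle gives
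$$\dim(Y_1Y_2\cdots)\ \ge\ \liminf_i\frac{\sum_{j<i}\log|Y_j|}{\sum_{j\le i}m_j}.$$

In particular, for $Y\subseteq\Sigma^m$ the dimension of $Y^\omega$ is the *rate* $(\log|Y|)/m$ of $Y$.

**Types and Cost Matrices.** The *type* $\varphi(x)$ of a finite word records:

- whether $x$ is empty;
- which pairs of states of $K$, and of $A$, are joined by a path reading $x$;
- which pairs of states of $A$ are joined by such a path that is *accepting*, meaning that it uses an accepting transition.

Types form a monoid $\Phi$ with at most $\sigma=2\cdot3^{d^2}2^{|S|^2}$ elements. For each type we fix a *representative* word of length less than $\sigma$.

Let $\mu(x)[p,q]$ be the least cost of a path of $A$ from $p$ to $q$ reading $x$, or $\infty$ if there is none. The type of $x$ determines the infinite entries. Inequalities between matrices, and subtraction of a scalar, are entrywise.

## 3 Problem Definition

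For $u\in\Sigma^\omega$, define
$$\overline f(u)=\inf\ \limsup_n\frac1n\sum_{i\le n}c_i,\qquad \underline f(u)=\inf\ \liminf_n\frac1n\sum_{i\le n}c_i .$$
The infima range over the cost sequences of attacks on $u$, and are $\infty$ if there is no attack. Put
$$N_\tau=\{u\in\mathcal T_K:\overline f(u)>\tau\},\qquad \underline N_\tau=\{u\in\mathcal T_K:\underline f(u)>\tau\}\subseteq N_\tau .$$
Thus $N_\tau$ is the maximal mask of [6], except that we also exclude traces whose infimum is exactly $\tau$ and is not attained.

**Definition 1 (Capacity).** A *mask for $\tau$* is a subset of $N_\tau$. The *capacity* $C(\tau)$ is the supremum of the dimensions of the ω-regular masks for $\tau$.

**Definition 2 (Near-Optimal Mask Synthesis).** Given $K,T,B$ and rationals $\tau$ and $\varepsilon\in(0,1]$, construct an ω-regular mask for $\tau$ of dimension at least $C(\tau+\varepsilon)-\varepsilon$.

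The resulting mask is safe against the full budget $\tau$. The slack affects only the benchmark against which its size is measured.

**Definition 3 (Mask Dimension).** On the same input, compute $h\in\mathbb Q\cup\{-\infty\}$ with $\dim N_{\tau+\varepsilon}-\varepsilon\le h\le\dim N_\tau$.

Section 4 develops the counting tools, and Sections 5 and 6 solve the two problems.

## 4 Rescaling Words

For an integer $n\ge1$, a type $g$, and a real $Q\times Q$ matrix $M$, let
$$Z_n(g,M)=\{x:|x|\le n,\ \varphi(x)=g,\ \mu(x)\ge nM\},\qquad H_n(g,M)=\tfrac1n\log|Z_n(g,M)|.$$
The value $H_n(g,M)$ is $-\infty$ or lies in $[0,\lambda]$. We show that, up to a small change in $M$, it hardly depends on $n$ once $n$ exceeds a computable bound.

### 4.1 From Long Words to Short Words

Put $\alpha=1/(6d+6)$, $\kappa=64d^3W\sigma$, and $E(n)=\kappa n^{1-\alpha}$.

**Lemma 1 (Halving).** *For every $n\ge1$ there is a map $x\mapsto(x^+,x^-)$ on the words of length at most $n$ such that*
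$$\varphi(x^\pm)=\varphi(x),\qquad |x^\pm|\le\tfrac n2+E(n),\qquad \mu(x^\pm)\ge\tfrac12\mu(x)-E(n),$$
*and every pair has at most $2^{E(n)}$ preimages.*

*Proof (Sketch).* We cut $x$ into few pieces and give each piece to one of the two words. The other word receives a short representative of its type. The danger is that a path may use these nearly free representatives to move to a better state.

A maximal chain of reachable sets sorts the states into at most $d$ *lanes*, between which a path can move in one direction only. Certain short factors mix each lane completely. A piece that begins and ends with such factors has essentially one cost per lane, so these pieces can be shared by balancing vectors. The remaining factors admit longer chains and are handled recursively. ∎

The relative errors of repeated halving form a geometric series, which gives the following bound.

**Theorem 1.** *Let $0<\eta\le1$, and let $n_0$ be an integer with*
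$$n_0\ge\big(16(W+\lambda)\kappa/(\alpha\eta)\big)^{6d+6}.$$
*For all $N\ge n_0$, $g$, and $M$, there is an integer $n\in(n_0/2,n_0]$ with $H_n(g,M-\eta)\ge H_N(g,M)-\eta$.*

### 4.2 From Short Words to Long Words

A word cannot simply be repeated, since this may change its type and its cheapest paths. Its pieces, however, can be repeated in place. The resulting converse is used only in Section 6.

**Theorem 2.** *Given a rational $\eta\in(0,1]$, one can compute $n_1$ such that for all $n\ge n_1$, $g$, and $M$, we have $H_N(g,M-\eta)\ge H_n(g,M)-\eta$ for all sufficiently large $N$.*

## 5 Mask Synthesis

### 5.1 Block Masks

A pair of types $(s,e)$ is *feasible* if $e$ is the type of a nonempty word, $ee=e$, $se=s$, and some state of $K$ is reached from an initial state by $s$ and joined to itself by $e$. Every word $u_0u_1u_2\cdots$ whose factors have types $s,e,e,\ldots$ is then a trace. By Ramsey's theorem, every trace has such a factorization, with $u_0$ as long as we wish [13].

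Fix a feasible pair. A state of $A$ is *dangerous* if $s$ leads to it from an initial state and $e$ joins it to itself by an accepting path. Two dangerous states are *equivalent* if $e$ joins them in both directions. For $x$ of type $e$, let $c(x)$ be the least $\mu(x)[p,q]$ over equivalent dangerous states $p,q$, or $\infty$ if there are none. Define
$$G_m(\tau)=\{x\in\Sigma^m:\varphi(x)=e,\ c(x)>\tau m\},\qquad C_{s,e}(\tau)=\sup_{m\ge1}\tfrac1m\log|G_m(\tau)| .$$

**Theorem 3.** *If $\varphi(u_0)=s$, then $u_0G_m(\tau)^\omega\subseteq\underline N_\tau$. Moreover, for every $\tau$,*
$$C(\tau)=\dim\underline N_\tau=\max_{(s,e)\text{ feasible}}C_{s,e}(\tau).$$

*Proof (Sketch).* At block boundaries, an accepting run eventually stays in one class of dangerous states, so it pays at least $c(x)$ on each block $x$. Conversely, infinitely many cheap prefixes can be spliced into one accepting run of small lower mean. ∎

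So for the lower mean, no mask, however it is described, has larger dimension than finite-state masks can approach.

### 5.2 Computing a Near-Optimal Mask

**Theorem 4.** *Given $K,T,B,\tau,\varepsilon$, one can compute in polynomial space a value $h$ with*
$$C(\tau+\varepsilon)-\varepsilon\ \le\ h\ \le\ C(\tau).$$
*A mask for $\tau$ of dimension at least $h$, given by a deterministic safety automaton, can be constructed in exponential time. For fixed $K,T,B$, the time is polynomial in $1/\varepsilon$ and in the input length.*

*Proof (Sketch).* By Theorem 1, it suffices to count $G_m(\tau)$ for $m\in[n_0,2n_0]$. A monitor recognizes these blocks by tracking their length, type, and cost matrix. ∎

The product of $K$ with this monitor is a Kripke structure whose traces are exactly the mask. If we allow general ω-regular masks, we can also be near-optimal after every history at once.

**Corollary 1.** *One can construct in exponential time an ω-regular mask $X$ for $\tau$ such that, for every finite word $w$,*
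$$\dim(X\cap w\Sigma^\omega)\ \ge\ \dim(\underline N_{\tau+\varepsilon}\cap w\Sigma^\omega)-\varepsilon .$$

Each $C_{s,e}$ is concave where it is finite. This lets us remove the slack at almost every budget.

**Corollary 2.** *There is a procedure that, given $K,T,B$ and rationals $\tau$ and $\delta>0$, returns a finite-state mask for $\tau$ of dimension at least $C(\tau)-\delta$ whenever it halts. For each $K,T,B$, it halts for all $\tau$ outside a set of at most $\sigma^2$ values.*

## 6 Mask Dimension

Under the upper mean, a trace can defeat different attacks at different time scales. No finite-state mask can exploit this.

**Example 2.** Let $K$ generate $\{a,b\}^\omega$, and let the attacker choose at the start between paying 1 for each $a$ and paying 1 for each $b$. Then $\underline N_{1/2}$ is empty, so $C(1/2)=-\infty$. But $N_{1/2}$ contains every trace that alternates between sufficiently fast-growing runs of $a$ and of $b$.

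The size of the maximal mask can still be determined. We claim no complexity bound for this result.

**Theorem 5.** *Given $K,T,B,\tau,\varepsilon$, one can compute $h$ with $\dim N_{\tau+\varepsilon}-\varepsilon\le h\le\dim N_\tau$.*

*Proof (Sketch).* Cut a trace into segments of geometrically growing length. Describe each segment by its type, its rounded normalized cost matrix, and the rate of the words that meet this description. Theorems 1 and 2 determine which descriptions occur. On this time scale, running averages forget the distant past, so a finite automaton can track them. The problem becomes an emptiness test for Büchi automata. ∎

## 7 Lower Bounds

**Theorem 6.** *The following hold even when $K$ generates all words and every output is undesirable.*

1. *It is undecidable whether $C(1)=-\infty$ or $C(1)\ge1$, given that one of the two holds.*
2. *Computing a value $h$ as in Theorem 4 is PSPACE-hard.*
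3. *For every $j\ge1$ there is a repair machine with $O(j)$ states and costs in $\{0,1\}$ with the following property. For $\varepsilon<1/2$ and $\tau=1-2\varepsilon$, every Büchi automaton that solves near-optimal mask synthesis has more than $(2\varepsilon)^{-j}$ states.*

The first two items are direct adaptations of results in [7]. The third shows that masks of exponential size are necessary, and that the exponent in Theorem 1 must grow linearly with $d$.

## 8 Conclusion

Mask synthesis for mean cost becomes effective once masks are compared by dimension and the benchmark is given an arbitrarily small slack in the budget. The synthesized masks are finite monitors and are exactly safe. The underlying rescaling theorems concern only min-plus matrix products and may be useful elsewhere. Two questions remain open: the complexity of the problem solved in Theorem 5, and the synthesis of large masks when some transitions of the system cannot be disabled.

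## A Proofs from Section 4

### A.1 Ranks and Lanes

For $U\subseteq Q$, let $Ux$ be the set of states reached from $U$ by reading $x$. The *rank* $\rho(x)\le d$ is the largest $r$ for which there are sets $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_r$ with
$$U_0x\subsetneq U_1x\subsetneq\dots\subsetneq U_rx .$$
This is the height of the row lattice of the Boolean matrix of $x$.

Fix $x$ and such a chain with $r=\rho(x)$. For every prefix $x'$ of $x$, the sets $U_jx'$ are strictly increasing. Hence every factor of $x$ has rank at least $r$. By maximality, $Qx=U_rx$. So no path reads $x$ if $r=0$, and otherwise we may take $U_r=Q$.

The *lane* of a state $q$ after a word $x'$ is the least $j$ with $q\in U_jx'$. It depends on $x'$ only through its type. A path reading $x$ has a lane at every position, and this lane never increases.

**Lemma 2.** *Let $P$ be an occurrence of a factor of $x$. Suppose that $P$ begins and ends with factors of rank $r$ and length at most $b$, which are disjoint or both equal to $P$. For $1\le j\le r$, let $v_j(P)$ be the least cost of reading $P$ from lane $j$ to lane $j$. Then $v_j(P)\le W|P|$. If $p$ and $q$ have lane $j$ at the start and end of $P$ respectively, and $\mu(P)[p,q]<\infty$, then*
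$$v_j(P)\le\mu(P)[p,q]\le v_j(P)+2Wb .$$

*Proof.* Lane $j$ is nonempty at the end of $P$, and each of its states is reached from lane $j$ at the start. So $v_j(P)\le W|P|$.

Let $x=x'yx''$ with $\rho(y)=r$. Suppose that $p'$ has lane $j$ after $x'$ and reaches some state of lane $j$ by reading $y$. We claim that it reaches all of them. Put $V=U_{j-1}x'\cup\{p'\}$. Then
$$U_{j-1}x'y\subsetneq Vy\subseteq U_jx'y .$$
If the second inclusion were strict, inserting $V$ into the chain $(U_ix')_i$ would give $\rho(y)>r$. This proves the claim.

If $|P|\le b$, the lemma is immediate. Otherwise let $\pi$ be a path attaining $v_j(P)$. Both $\pi$ and any path from $p$ to $q$ stay in lane $j$. By the claim, we can go from $p$ to $\pi$ during the first factor, follow $\pi$, and go to $q$ during the last factor. This adds at most $2Wb$ to the cost. ∎

### A.2 Proof of Lemma 1

Consider a factorization $x=P_1\cdots P_m$ with weights $\theta_l\ge0$. Let $\mu_\theta(x)[p,q]$ be the minimum of $\sum_l\theta_l\,\mu(P_l)[q_{l-1},q_l]$ over all sequences $p=q_0,\ldots,q_m=q$ for which these entries are finite. Fix an integer $k\ge1$ and put $\gamma=7d^2W/k$.

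**Claim.** *Let $0\le i\le d$, $\rho(x)\ge d-i$, and $|x|\le n$, where $k^{3(i+1)}$ divides $n$. Then $x$ has a factorization into at most $k^{3(i+1)}$ pieces, with signs $\chi_l=\pm1$, such that for both $\theta=1+\chi$ and $\theta=1-\chi$,*
$$\sum_l\theta_l|P_l|\le|x|+(i+1)\gamma n,\qquad \mu_\theta(x)\ge\mu(x)-(i+1)\gamma n .$$

We use induction on $i$.

*The pieces.* Cut $x$ into $k^3$ possibly empty *blocks* of length at most $b=n/k^3$. Group them into $k^2$ *sections* of $k$ consecutive blocks. A block is *stable* if its rank is $r=\rho(x)$. The *core* of a section runs from its first stable block to its last, inclusive, if it has any.

Each core is one piece. A block outside the cores has rank greater than $r$, which is impossible if $i=0$. We factorize and sign each such block by induction, with length bound $b$. There are at most $k^{3(i+1)}$ pieces in all. In each of the two inequalities, the errors from these blocks add up to at most $i\gamma n$.

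*The signs.* Associate with each core $P$ the vector $(|P|,v_1(P),\ldots,v_r(P))$. Its entries are at most $Wn/k^2$. Going from left to right, sign each vector so that its inner product with the preceding signed sum is at most zero.

The squared norm of every partial sum is then at most $k^2(d+1)(Wn/k^2)^2$. Hence every coordinate of a signed sum over consecutive cores has absolute value at most $4dWn/k$. The first coordinate gives the inequality for lengths.

*The costs.* Take a sequence attaining a finite entry $\mu_\theta(x)[p,q]$. It extends to a path reading $x$. For a core $P$, let $\mu_P$ be the entry of $\mu(P)$ that the sequence uses.

The path changes lane inside at most $d$ cores, and each of these has $\mu_P\le Wn/k^2$. For each $j$, the cores crossed entirely in lane $j$ are consecutive. On them, $\mu_P$ is within $2Wb$ of $v_j(P)$ by Lemma 2. Therefore
$$\Big|\sum_{P\text{ core}}\chi_P\,\mu_P\Big|\ \le\ \frac{dWn}{k^2}+d\cdot\frac{4dWn}{k}+k^2\cdot2Wb\ \le\ \gamma n .$$
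So replacing the weights of the cores by 1 changes the total by at most $\gamma n$. Together with the inductive bounds for the other blocks, this gives $\mu_\theta(x)[p,q]\ge\mu(x)[p,q]-(i+1)\gamma n$. The claim follows.

*The two words.* Now let $n\ge1$ be arbitrary. Put $k=\lfloor n^\alpha\rfloor\ge n^\alpha/2$ and $m=k^{3(d+1)}\le\sqrt n$. Apply the claim with $i=d$ and a multiple of $m$ in $[n,2n]$. The error is at most $56d^3Wn^{1-\alpha}$. Pad with empty pieces to have exactly $m$.

Obtain $x^+$ by replacing every negative piece by the representative of its type, and obtain $x^-$ symmetrically. Both words have the type of $x$. Costs are nonnegative, so $\mu(x^\pm)\ge\frac12\mu_{1\pm\chi}(x)$. Also $|x^\pm|\le n/2+28d^3Wn^{1-\alpha}+m\sigma$. Both required bounds follow.

Finally, $x$ is determined by $(x^+,x^-)$ together with the sign, the length, and the length of the representative of each piece. The logarithm of the number of such lists is at most
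$$\sqrt n\,\log(2\sigma(n+1))\le(6+\sigma)n^{3/4}\le E(n).\qquad∎$$

### A.3 Proof of Theorem 1

We may assume $Z_N(g,M)\ne\emptyset$. Entries of $M$ at pairs not joined by $g$ play no role, and the other entries are at most $W$. So assume $M\le W$.

Write $\delta(n)=E(n)/n$. The choice of $n_0$ gives $\delta(n_0)\le\alpha\eta/(16(W+\lambda))\le1/4$. For $n>n_0$, put $\delta=\delta(n)$ and $n'=\lfloor n/2+E(n)\rfloor\in[n/2,3n/4]$.

For $x\in Z_n(g,M)$, Lemma 1 gives $\mu(x^\pm)\ge n(M/2-\delta)$. At every entry where $M-4W\delta$ is positive,
$$n'(M-4W\delta)\le n(\tfrac12+\delta)(M-4W\delta)\le n(M/2-\delta).$$
Hence $x^\pm\in Z_{n'}(g,M-4W\delta)$. If $H=H_n(g,M)$ is finite, the bound on preimages yields
$$H_{n'}(g,M-4W\delta)\ \ge\ \frac{\max(0,H-\delta)}{1+2\delta}\ \ge\ H-3\lambda\delta .$$

Repeat this step, starting from $N$, until the length falls in $(n_0/2,n_0]$. The values of $\delta$ used sum to at most
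$$\frac{\delta(n_0)}{1-(3/4)^\alpha}\le\frac{4\delta(n_0)}{\alpha}\le\frac{\eta}{4(W+\lambda)} .$$
So the total losses in $M$ and in $H$ are both at most $\eta$. ∎

### A.4 Proof of Theorem 2

Call two words *similar* if they have the same length, type, and cost matrix. Consider a factorization of $x$ in which some pieces are assigned a *connector*, a word of length less than $\sigma$. For $t\ge1$, a *$t$-expansion* replaces each piece $P$ with connector $z$ by a word $P^{(1)}zP^{(2)}z\cdots zP^{(t)}$, where all the $P^{(l)}$ are similar to $P$. Other pieces are left unchanged.

Put $\nu(x)=\rho(x)+|\varphi(x)\Phi|$ and $D=d+\sigma$, so that $1\le\nu(x)\le D$. Neither summand decreases when we pass to a factor. Fix $k$ and put $\gamma=(\sigma^3+d+2)W/k$.

**Claim.** *Let $0\le i<D$, $\nu(x)\ge D-i$, and $|x|\le n$, where $k^{2(i+1)}$ divides $n$. Then $x$ has a factorization into at most $k^{2(i+1)}$ pieces, with connectors, such that:*

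- *the pieces without connectors have total length at most $(i+1)\gamma n$;*
- *every $t$-expansion $w$ satisfies $\varphi(w)=\varphi(x)$ and $\mu(w)\ge t\,(\mu(x)-(i+1)\gamma n)$.*

*The pieces.* Cut $x$ into $k$ sections of $k$ blocks of length at most $b=n/k^2$. Now call a factor *stable* if it has the same value of $\nu$ as $x$. A stable factor has the rank of $x$, and every factor containing it is stable. Define cores as before, and treat the other blocks by induction on $i$.

*The connectors.* For a core $P$ with $x=x'Px''$, define its *signature* as $(\varphi(x'),\varphi(P),\varphi(Px''))$. Suppose that two cores $P,P'$ share a signature, and write $x=x'PzP'y$. Then
$$\varphi(x'Pz)=\varphi(x'),\qquad \varphi(PzP'y)=\varphi(P'y).$$
Both $P'$ and $P'y$ are stable, so the inclusion $\varphi(P'y)\Phi\subseteq\varphi(P')\Phi$ is an equality. Thus $\varphi(P')=\varphi(P'y)g'$ for some type $g'$. Multiplying the second equation by $g'$ gives $\varphi(PzP')=\varphi(P')$. Hence
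$$\varphi(x'Pz)=\varphi(x'),\qquad\varphi(PzP)=\varphi(P).\tag{1}$$

These equations involve $P$ and $x'$ only through the signature. So the representative of $\varphi(z)$ satisfies (1) for every core with that signature, and we make it their connector. At most $\sigma^3$ cores remain without one, of total length at most $\sigma^3n/k\le\gamma n$. By (1) and induction, expansion preserves the type of every core and of every block outside the cores.

*The costs.* Take a path reading a $t$-expansion, and define its lanes using the chain for $x$. Suppose that it crosses the expansion of a core $P$ with a connector from $p$ to $q$, staying in lane $j$. By (1), the lanes at the two ends of each copy $P^{(l)}$ are those at the two ends of $P$ in $x$. By Lemma 2, the path pays at least
$$t\,v_j(P)\ge t(\mu(P)[p,q]-2Wb).$$
There are at most $\sigma^3+d$ other cores. On each, the path pays at least $0\ge t(\mu(P)[p,q]-Wn/k)$. The total loss on cores is thus at most $t\gamma n$. Adding the inductive losses proves the claim.

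*Counting.* Choose $k$ so that $2D\gamma\lambda\le\eta/4$, and put $m=k^{2D}$. Let $n\ge m$. As before, assume that $H=H_n(g,M)$ is finite and $M\le W$. Apply the claim to each word of $Z_n(g,M)$, with $i=D-1$ and a multiple of $m$ in $[n,2n]$, and pad to $m$ pieces.

There are at most $((n+1)\sigma(Wn+2)^{d^2})^m=2^{o(n)}$ lists of similarity classes of pieces. Choose $x$ with the most frequent list. The product of the sizes of its classes is at least $2^{n(H-o(1))}$. The pieces without connectors contribute at most $2^{\eta n/4}$ to this product.

So $x$ has at least $2^{tn(H-\eta/4-o(1))}$ distinct $t$-expansions. Each has type $g$, length at most $t(n+m\sigma)$, and cost matrix at least $tn(M-\eta/4)$.

Given $N$, take $t=\lfloor N/(n+m\sigma)\rfloor$. As $N$ grows, $tn/N$ tends to $n/(n+m\sigma)=1-o(1)$. The $o(1)$ terms are explicit functions of $n$, independent of $g$ and $M$. Since $M\le W$ and $H\le\lambda$, we can compute $n_1$ beyond which they cause a loss of less than $\eta/2$. ∎

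## B Proofs from Section 5

### B.1 Proof of Theorem 3

Fix a feasible pair $(s,e)$. The equations $ee=e$ and $se=s$ have three consequences.

- A state that $e$ joins in both directions to a dangerous state is dangerous.
- Any two equivalent dangerous states are joined by an accepting path on every word of type $e$.
- A path between equivalent dangerous states, reading a product of words of type $e$, is in their class at every boundary.

In particular, $c(xy)\ge c(x)+c(y)$ for $x,y$ of type $e$.

*Block masks are safe.* Consider an accepting run on a word of $u_0G_m(\tau)^\omega$. Some state recurs at block boundaries with an accepting transition in between. This state is dangerous, and all later boundary states are equivalent to it. So the lower mean of the run is at least $\min_{y\in G_m(\tau)}c(y)/m>\tau$. This proves the inclusion, and shows that $C(\tau)$ and $\dim\underline N_\tau$ are both at least $C_{s,e}(\tau)$.

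*Upper bound on $\dim\underline N_\tau$.* Let $u=u_0u_1\cdots\in\underline N_\tau$ be factorized according to $(s,e)$. Suppose that $c(u_1\cdots u_k)\le\tau|u_1\cdots u_k|$ for infinitely many $k$. One class $J$ of dangerous states then supplies infinitely many of these cheap paths.

We build an accepting run. First read $u_0$ into $J$. Suppose the run is in $J$ after $u_i$. Choose a cheap path in $J$ for some large $k>i+1$. Join it by an accepting path on $u_{i+1}$, and follow it to the end of $u_k$. The cost so far is at most
$$W|u_0\cdots u_{i+1}|+\tau|u_1\cdots u_k| .$$
Repeating this with rapidly growing $k$ gives $\underline f(u)\le\tau$, a contradiction.

Hence $u_1\cdots u_k\in\bigcup_mG_m(\tau)$ for almost all $k$. By (D2) and (D1), the words of $\underline N_\tau$ that have an $(s,e)$-factorization form a set of dimension at most $C_{s,e}(\tau)$.

*Upper bound on $C(\tau)$.* Let $X\subseteq N_\tau$ be ω-regular. Apply Büchi's decomposition [13] with a morphism that recognizes $X$ and refines $\varphi$. It writes $X$ as a finite union of nonempty sets $UV^\omega$, where $VV\subseteq V$, $\varphi(U)=\{s\}$, $\varphi(V)=\{e\}$, and $(s,e)$ is feasible.

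By (D1) and (D2), $\dim UV^\omega$ is at most the supremum of the rates of the sets $Y=V\cap\Sigma^m$. It therefore suffices to show that $Y^k\subseteq G_{km}(\tau)$ for large $k$. This is trivial if $Y$ is empty or no state is dangerous.

Otherwise, form a finite graph with an edge $p\to q$ of weight $\mu(y)[p,q]$ for every $y\in Y$ and every pair of equivalent dangerous states. Every cycle has mean weight greater than $\tau m$. Indeed, a cycle labeled $y_1,\ldots,y_j$ gives a word $u_0(y_1\cdots y_j)^\omega\in X$ with $u_0\in U$. Following the cycle, and using accepting paths in rounds $1,2,4,\ldots$, gives an accepting run whose mean cost per block is the mean of the cycle.

Let $\tau'm$ be the least mean of a simple cycle, so that $\tau'>\tau$ and $\tau'\ge0$. A walk with $k$ edges consists of cycles and fewer than $d$ other edges. Its weight is at least $(k-d)\tau'm$, which exceeds $\tau km$ for large $k$. ∎

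### B.2 Proof of Theorem 4

Put $\eta=\varepsilon/3$, and let $n_0$ be within a constant factor of the bound in Theorem 1. It has polynomially many bits, and $\log(n+1)\le\eta n$ for all $n>n_0/2$. For each feasible pair, let
$$h_{s,e}=\max_{n_0\le m\le2n_0}\frac{\lfloor\log|G_m(\tau)|\rfloor}{m}\ \le\ C_{s,e}(\tau).$$
We show that
$$h_{s,e}\ge C_{s,e}(\tau+\varepsilon)-\varepsilon.\tag{2}$$
By Theorem 3, the value $h=\max h_{s,e}$ is then as required.

Let $G_l(\tau+\varepsilon)$ be nonempty, with rate $a$. Let $M$ be $\tau+\varepsilon$ on pairs of equivalent dangerous states, and 0 elsewhere. Since $c$ is superadditive, $H_N(e,M)\ge a$ for every multiple $N$ of $l$.

Theorem 1 gives $n\in(n_0/2,n_0]$ and at least $2^{n(a-\eta)}$ words $x$ of type $e$ with $1\le|x|\le n$ and $c(x)\ge n(\tau+2\eta)$. These words satisfy $c(x)>\tau|x|$. For negative $\tau$, this holds because $c(x)\ge0$.

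Those of the most frequent length form a set of rate at least $a-2\eta$. Some power of this set has length $m\in[n_0,2n_0]$, has the same rate, and lies in $G_m(\tau)$. Rounding the logarithm loses at most $1/n_0\le\eta$. This proves (2).

*Complexity.* Consider the deterministic automaton that tracks the type and cost matrix of words of length at most $2n_0$. It has at most $\sigma(2Wn_0+2)^{d^2}$ states, and its transitions are computable in polynomial time. Feasible pairs can be recognized in polynomial space by reachability.

The number $|G_m(\tau)|$ is a sum of entries of the $m$-th power of the adjacency matrix. Iterated products of integer matrices are computable in space $O(\log^2L)$ on inputs of size $L$ [5]. Here $L$ is exponential and input bits can be recomputed on demand, so polynomial space suffices.

If $h=-\infty$, return the empty mask. Otherwise return $u_0G_m(\tau)^\omega$ for a maximizing choice of $s,e,m$, where $u_0$ represents $s$. The monitor reads $u_0$, runs the tracking automaton with a position counter, and tests and resets it every $m$ letters. States with no infinite continuation are deleted.

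Done explicitly, the whole computation takes time polynomial in the size of the tracking automaton and the input. For fixed $K,T,B$, that size is polynomial in $1/\varepsilon$. ∎

### B.3 Proofs of Corollaries 1 and 2

For Corollary 1, let $X$ be the union, over all feasible pairs, of $\varphi^{-1}(s)\,G_m(\tau)^\omega$, where $m$ attains $h_{s,e}$. Every word of $\underline N_{\tau+\varepsilon}\cap w\Sigma^\omega$ has a factorization whose first factor extends $w$. By Section B.1, this set has dimension at most the largest $C_{s,e}(\tau+\varepsilon)$ with $s\in\varphi(w\Sigma^*)$. For each such pair, $X\cap w\Sigma^\omega$ has dimension at least $h_{s,e}$. Now apply (2).

For Corollary 2, the set on which $C_{s,e}$ is finite is downward closed. It is also open, because the inequality defining $G_m$ is strict.

Let $Y_i=G_{m_i}(\tau_i)$ be nonempty for $i=1,2$, and let $\tau=t\tau_1+(1-t)\tau_2$ with $0<t<1$. Consider $Y_1^{k_1}Y_2^{k_2}$, where the first part occupies a fraction of the length close to $t$. By superadditivity and strictness, its words satisfy $c(x)>\tau|x|$. Its rate is the corresponding average of the two rates. Hence $C_{s,e}$ is concave, and so continuous, on its open domain. It follows that $C$, with values in $[-\infty,\infty)$, is continuous outside at most $\sigma^2$ endpoints.

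Write $h(\tau,\varepsilon)$ for the value in Theorem 4. Then
$$C(\tau+\varepsilon)-\varepsilon\le h(\tau,\varepsilon)\le C(\tau)\le h(\tau-\varepsilon,\varepsilon)+\varepsilon\le C(\tau-\varepsilon)+\varepsilon .$$
Halve $\varepsilon$ until $h(\tau-\varepsilon,\varepsilon)+\varepsilon\le h(\tau,\varepsilon)+\delta$, and return the mask for $(\tau,\varepsilon)$. Away from the endpoints, $C$ is either finite and continuous near $\tau$, or identically $-\infty$ near $\tau$. In both cases the procedure halts. ∎

## C Proofs from Section 6

### C.1 Proof of Theorem 5

Choose a positive rational $\beta\le\varepsilon/(8(W+\lambda))$. Take $n_0$ and $n_1$ from Theorems 1 and 2 for $\eta=\beta$, with $n_0\ge2n_1$.

A *profile* is a triple $(g,M,a)$ such that:

- $g$ is the type of a nonempty word;
- $M$ has entries in $\beta\mathbb Z\cap[-\beta,W]$, and $a\in\beta\mathbb Z\cap[-\beta,\lambda]$;
- $H_n(g,M)\ge a$ for some $n\in(n_0/2,n_0]$.

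The set $\Pi$ of profiles is finite and computable.

Put $\ell_i=\lceil n_0(1-\beta)^{-i}\rceil$ and $t_i=\ell_1+\dots+\ell_i$, so that $\ell_i/t_i\to\beta$. For a bounded sequence $z$, write $\mathrm{av}_i(z)=\sum_{j\le i}\ell_jz_j/t_i$.

Let $\xi=(g_i,M_i,a_i)_{i\ge1}\in\Pi^\omega$. Call $\xi$ *admissible* if $K$ has an infinite initial path along the types $g_1,g_2,\ldots$. A *route* is a sequence $q_0q_1\cdots$ of states of $A$ such that $q_0$ is initial and each $g_i$ joins $q_{i-1}$ to $q_i$, infinitely often by an accepting path. Its weights are $z_i=M_i[q_{i-1},q_i]$. Define
$$F(\xi)=\inf_{\text{routes}}\limsup_i\mathrm{av}_i(z),\qquad R(\xi)=\liminf_i\mathrm{av}_i(a).$$

**From profiles to traces.** *For admissible $\xi$, there is $X\subseteq\mathcal T_K$ with $\dim X\ge R(\xi)-3\lambda\beta$ and $\overline f\ge F(\xi)-\beta$ on $X$.*

For large $i$, apply Theorem 2 and keep the words of the most frequent length. This gives a nonempty set $Y_i\subseteq Z_{\ell_i}(g_i,M_i-\beta)$ of words of equal length, with $\log|Y_i|\ge\ell_i(a_i-2\beta)$. For the finitely many other $i$, let $Y_i$ consist of the representative of $g_i$. Put $X=Y_1Y_2\cdots$.

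By (D3), $\dim X\ge(1-\beta)(R(\xi)-2\beta)\ge R(\xi)-3\lambda\beta$. An accepting run on a word of $X$ induces a route. After $i$ blocks it has read at most $t_i+O(1)$ letters and paid at least $t_i(\mathrm{av}_i(z)-\beta)-O(1)$. As costs are nonnegative, the bound on $\overline f$ follows.

**From traces to profiles.** *Each trace $u$ has an admissible $\xi(u)$ with $\overline f(u)\le F(\xi(u))+5W\beta$. For every $h$, the traces with $R(\xi(u))<h$ form a set of dimension at most $h+2\beta$.*

Write $u=x_1x_2\cdots$ with $|x_i|=\ell_i$, and put $g_i=\varphi(x_i)$. Let $M_i'$ be $\mu(x_i)/\ell_i$ rounded down to multiples of $\beta$, with infinite entries replaced by 0. Let $a_i'$ be $H_{\ell_i}(g_i,M_i')$ rounded down likewise. By Theorem 1,
$$(g_i,M_i,a_i)=(g_i,\ M_i'-\beta,\ a_i'-\beta)$$
is a profile. These profiles form $\xi(u)$.

Given a route, read each $x_i$ along a cheapest path from $q_{i-1}$ to $q_i$. This costs at most $\ell_i(z_i+2\beta)$. On a sufficiently sparse infinite set of indices, use accepting paths instead. This raises the average at time $t_i$ by at most $W\beta+o(1)$. Between $t_i$ and $t_{i+1}$, the average rises by at most $W\ell_{i+1}/t_i\le2W\beta+o(1)$. This proves the bound on $\overline f(u)$.

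At most $2^{\ell_i(a_i+2\beta)}$ words $x_i$ yield a given profile. So at most $|\Pi|^i\,2^{(h+2\beta)t_i}$ prefixes of length $t_i$ have $\mathrm{av}_i(a)<h$. Since $i=O(\log t_i)$, the dimension bound follows from (D2).

**The algorithm.** Define $\tilde z_0=0$ and $\tilde z_i=(1-\beta)\tilde z_{i-1}+\beta z_i$. The averages $\mathrm{av}_i(z)$ obey the same recurrence with $\ell_i/t_i$ in place of $\beta$, so $\tilde z_i-\mathrm{av}_i(z)\to0$. Rounding down to a multiple of $\beta^2$ after each update gives values $\hat z_i\in[\tilde z_i-\beta,\tilde z_i]$, which a finite automaton can track.

Admissibility and the following two conditions on $\xi$ are therefore effectively ω-regular.

- $\xi$ is *safe* if no route has $\hat z_i\le\tau+2\beta$ for almost all $i$. This implies $F(\xi)\ge\tau+2\beta$, and is implied by $F(\xi)>\tau+3\beta$.
- $\xi$ is *$h$-rich* if $\hat a_i\ge h$ for almost all $i$. This implies $R(\xi)\ge h$, and is implied by $R(\xi)>h+\beta$.

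Using emptiness tests, find the largest $h^*\in\beta\mathbb Z\cap[-3\beta,\lambda]$ for which some admissible safe sequence is $h^*$-rich. Return $h^*-3\lambda\beta$, or $-\infty$ if there is no such $h^*$. By the first statement above, the output is at most $\dim N_\tau$.

Conversely, let $u\in N_{\tau+\varepsilon}$. Then $F(\xi(u))>\tau+\varepsilon-5W\beta\ge\tau+3\beta$, so $\xi(u)$ is safe. It is $(-3\beta)$-rich, so $h^*$ exists. It is not $(h^*+\beta)$-rich, so $R(\xi(u))<h^*+3\beta$. By the second statement, $\dim N_{\tau+\varepsilon}\le h^*+5\beta$. This exceeds the output by at most $8\lambda\beta\le\varepsilon$. ∎

## D Proofs from Section 7

### D.1 Proof of Theorem 6

A weighted automaton whose states are all accepting is a repair machine that copies its input. We take $K$ and $B$ to be universal.

**(1)** Consider automata with weights in $\{-1,0,1\}$ and all states initial and final. By [7, Theorem 2], it is undecidable whether every nonempty word has a path of nonnegative weight. Replace each weight $w$ by the cost $1-w$, and replace each letter by two copies that behave alike.

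Suppose that some nonempty word $x$ has no path of cost at most $|x|$. Let $Y$ consist of its $2^{|x|}$ variants. Then $\overline f\ge1+1/|x|$ on $Y^\omega$, so $C(1)\ge1$.

Otherwise, consider any word $uv^\omega$. Every prefix $uv^k$ has a path whose cost is at most its length. So the graph of $\mu(v)$ has a cycle of mean weight at most $|v|$ that is reachable after $u$. Hence $\overline f(uv^\omega)\le1$. Every nonempty ω-regular set contains a word of this form, so $C(1)=-\infty$.

**(2)** We reduce from universality of a complete nondeterministic finite automaton over $\{a,b\}$. Add a letter $\#$ leading from final states to initial states, and give every transition cost 0.

If the automaton is universal, every infinite word has a run, so $C(0)=-\infty$. If it rejects $w$, no word of $w\#\Sigma^\omega$ has a run, so $C(1)=\log3$. A value $h$ for $\tau=0$ and $\varepsilon=1$ distinguishes the two cases.

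**(3)** Use the letters $a_0,\ldots,a_j$. Cutting a word after every letter of index at least $i$ divides it into *$i$-segments*. The machine starts by choosing one of $j+1$ components.

- Component $i$, for $0\le i<j$, pays 1 per letter, except that it may read one $i$-segment for free in each $(i+1)$-segment. Four states suffice.
- The last component pays 1 per letter until it guesses that $a_j$ will not occur again. It then reads only the other letters, for free.

Take the periodic word in which each $(i+1)$-segment consists of $k$ $i$-segments, for all $i<j$. It has $\overline f=1-1/k$. Hence $C(1-\varepsilon)\ge0$, and every solution for $\tau=1-2\varepsilon$ is nonempty. A solution with $n$ states therefore contains a word $uv^\omega$ with $|v|\le n$. Because of the last component, $v$ contains $a_j$.

Choose a position uniformly in a late copy of $v$, and let $L_i$ be the length of the $i$-segment containing it. By always choosing a longest $i$-segment, component $i$ saves a fraction at least $\mathbb E[L_i/L_{i+1}]$ of the cost. So $\mathbb E[L_i/L_{i+1}]<2\varepsilon$, and Jensen's inequality gives
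$$\mathbb E\log(L_{i+1}/L_i)>\log\frac1{2\varepsilon}.$$
Sum over $i<j$. Since $L_0=1$ and $L_j\le|v|$, we obtain $n\ge|v|>(2\varepsilon)^{-j}$. The same argument bounds the block length of any solution of the form $u_0Y^\omega$. ∎
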